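# Optimal Overlap Exponents for Accelerating the EM Algorithm for Gaussian Mixtures with a Limited Number of Statistics

Claude

*Autonomous unpublished manuscript*

**The expectation-maximization (EM) algorithm for a gaussian mixture is fast when the average overlap $e$ of the components is small: Ma, Xu, and Jordan (2000) bounded its large sample local rate by $o(e^{0.5-\varepsilon})$. This article asks how far acceleration can raise the exponent. We consider algorithms that approximate the local maximum likelihood solution in a fixed number $T$ of passes, each returning exact averages of adaptively chosen statistics. We let $e\to0$ under the conditions of Ma et al., with the dimension $d$ and the number of components $K$ fixed, and allow fewer than $\binom{d+4}{4}-O(TKd^2)$ statistics in all. Over a $\chi^2$ ball of data distributions around the mixture, whose radius vanishes more slowly than any power of $e$, the best worst-case error is $e^{T/2+o(1)}$, and plain EM attains it. For $N$ samples from the mixture itself, with $N$ sufficiently large and statistics from a compact analytic class, the best error is $N^{-1/2}(e/N)^{T/2}e^{o(1)}$. Thus the exponent $1/2$ is optimal in both settings. For $K=2$ and $T\ge2$, it can be beaten with $\binom{d+4}{4}+O(Td^2)$ statistics. Corresponding results hold for every higher integer order of convergence.**

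## 1 Introduction

The EM algorithm (Dempster, Laird, & Rubin, 1977) converges linearly, at a rate that depends on how ambiguous the missing labels are. Building on Xu and Jordan (1996), Ma, Xu, and Jordan (2000) measured this ambiguity for gaussian mixtures by an average overlap $e$ and bounded the rate by $o(e^{0.5-\varepsilon})$. Their analysis was extended to exponential families (Ma & Xu, 2005) and to mixtures of experts (Yang & Ma, 2011). Later work gave basins of attraction and finite sample guarantees (e.g., Balakrishnan, Wainwright, & Yu, 2017; Kwon & Caramanis, 2020).

These are upper bounds for one algorithm. Many schemes have been designed to outperform it, including Newton steps (Louis, 1982), quasi-Newton updates (Jamshidian & Jennrich, 1997), and extrapolation (Varadhan & Roland, 2008). All of them read the data through averages of functions. We ask what power of the overlap such an algorithm can gain in one pass, and how many averages it must accumulate to do so.

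We answer this question for a fixed number of passes, when the dimension is large compared with that number. Under the slight misspecification described in the abstract, EM already has the best exponent. Improving on it takes essentially as many statistics as the complete Hessian of a two-component mixture, however they are chosen and distributed over the passes. The same barrier, with exponent $1/2$, holds for analytic statistics of large samples from a correctly specified model. The lower bounds hold near *every* sequence of mixtures satisfying the conditions of Ma et al.

We know of no earlier lower bound in terms of the overlap for accelerations of EM. The closest work is in numerical complexity. Lower bounds are known for derivative and matrix-vector oracles (Nemirovski & Yudin, 1983; Braverman, Hazan, Simchowitz, & Woodworth, 2020; Dereziński, Epperly, & Meyer, 2026), but arbitrary averages are more informative than these. Traub and Woźniakowski (1980) determined the linear information needed for a given order of convergence by one-point stationary iterations, whereas we allow memory and randomization. Kacham and Woodruff (2023) bounded the number of rounds of general linear measurements needed for matrix recovery. None of these results concerns mixture likelihoods, whose derivatives are highly structured.

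Section 2 defines the algorithms, and section 3 states the theorems. Section 4 contains the lemmas, section 5 proves the theorems, and section 6 concludes.

## 2 The EM Algorithm and the Derivatives of the Log-Likelihood

Let $\Theta^*$ describe a mixture of $K\ge2$ gaussians on $\mathbb R^d$. Write
$$f_j(x)=\alpha_j^*P(x|m_j^*,\Sigma_j^*),\qquad P=\sum_jf_j,\qquad h_j=f_j/P .$$
We use $P$ for both the density and the distribution, and $\|\cdot\|_t$ for the norm of $L^t(P)$. Let $\mathcal P_k$ be the polynomials in $x$ of degree at most $k$, and put
$$D_k=\dim\mathcal P_{2k}=\binom{d+2k}{2k}.$$

We work in natural parameters centered at $\Theta^*$:
$$\mathcal H=\Big\{\theta\in\mathcal P_2^K:\sum_j\int\theta_jf_j\,dx=0\Big\},\qquad|\theta|^2=\sum_j\int\theta_j^2f_j\,dx .$$
This is the norm of the complete-data Fisher information. Near zero, it measures errors in the weights and in the standardized means and covariances. Define
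$$\Phi(\theta)=\log\sum_j\int f_j\exp\theta_j\,dx,\qquad\psi(x,\theta)=\log\sum_jh_j(x)\exp\theta_j(x).$$
Every labeled $K$-component gaussian mixture has weighted components $f_j\exp(\theta_j-\Phi(\theta))$ for a unique $\theta$; we call it $P_\theta$. Up to a constant, its log-likelihood under a data distribution $Q$ is
$$l_Q(\theta)=\int\psi(x,\theta)\,dQ-\Phi(\theta),\tag{2.1}$$
and the EM iteration is
$$\nabla\Phi(\theta^{(k+1)})=\int\nabla\psi(x,\theta^{(k)})\,dQ .\tag{2.2}$$
The symbol $\nabla$ refers to $\theta$. For a symmetric $(p+1)$-linear form $A$, we write $A[v^p]$ for the vector representing $A[v,\dots,v,\cdot]$.

The function $\psi(x,\theta)-\theta_K(x)$ depends on $\theta$ only through the $K-1$ numbers $\theta_j(x)-\theta_K(x)$. Its $k$th derivative therefore involves $\binom{K+k-2}{k}$ coefficient functions, each multiplied by an element of $\mathcal P_{2k}$. So at any $\theta$, the entries of $\nabla\psi,\dots,\nabla^p\psi$ span at most
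$$J_p=D_1+\sum_{k=1}^p\binom{K+k-2}{k}D_k=O(d^{2p})\tag{2.3}$$
dimensions, as functions of $x$. The same count applies to Taylor polynomials of $\psi$ in $\theta$. An E-step computes $J_1=KD_1$ averages.

**Definition 1.** *A $(T,M)$-algorithm makes $T$ passes. In each pass it chooses functions $F$, called statistics, and receives the exact values $\int F\,dQ$. It uses at most $M$ statistics in all and then outputs $\tilde\theta\in\mathcal H$. Its choices may depend measurably on $\Theta^*$, on all answers from earlier passes, and on a random seed.*

Statistics need only be integrable under the distributions considered, and computation is free. The acceleration schemes cited above are included, with each evaluation of the EM map, the likelihood, or its derivatives counted as a pass.

## 3 The Main Theorems

The overlap of Ma et al. (2000) is
$$e=\max_{i,j}\int|(\delta_{ij}-h_i)h_j|\,dP=\max_j\int h_j(1-h_j)\,dP .$$
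The letter $e$ always denotes this quantity, so $e^{o(1)}$ is a factor that eventually lies between $e^{\varepsilon}$ and $e^{-\varepsilon}$ for every $\varepsilon>0$.

We fix $K$, $d$, $M$, and integers $T,p\ge1$. We consider any sequence of mixtures with $e\to0$ that satisfies the following conditions of Ma et al., for fixed $\alpha,\beta,\nu>0$ and varying $\lambda,\Delta$:

*Condition 1:* Every $\alpha_j^*$ is at least $\alpha$.

*Condition 2:* Every eigenvalue of every $\Sigma_j^*$ lies in $[\beta\lambda,\lambda]$.

*Condition 3:* Every distance $|m_i^*-m_j^*|$ with $i\ne j$ lies in $[\nu\Delta,\Delta]$.

Fix $1<s\le\infty$, put $\kappa=1-1/s$, and let $\eta>0$ tend to zero at any speed. The data distribution ranges over
$$\mathcal Q=\{\text{probability distributions }(1+g)P:\ \|g\|_s\le\eta\}.$$
For $s=2$ this is the ball $\chi^2(Q\|P)\le\eta^2$, and $\kappa=1/2$.

Let $r=\sqrt\eta$ and $V=\{|\theta|\le r\}$. We show in section 5 that $l_Q$ has a unique maximizer $\hat\theta$ in $V$, which is interior and has size $O(\eta)$. This is the local maximum likelihood solution. The *error* of an algorithm is $|\tilde\theta-\hat\theta|$. Define
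$$\delta_0=\eta,\qquad\delta_{k+1}=\eta\,e^{\kappa}\,\delta_k^{\,p}.\tag{3.1}$$

**Theorem 1.** *Under conditions 1–3, as $e\to0$ and $\eta\to0$:*

*(i) There is a $(T,TJ_p)$-algorithm with error at most $e^{o(1)}\delta_T$ for all $Q\in\mathcal Q$. After $T$ steps from $\Theta^*$, EM has error at most $e^{o(1)}\eta(e+\eta e^\kappa)^T$.*

*(ii) Suppose that*
$$M+(T+1)J_p+1<D_{p+1}.\tag{3.2}$$
*For every $\varepsilon>0$ and every sequence of $(T,M)$-algorithms, there are $Q\in\mathcal Q$ on which the error exceeds $e^\varepsilon\delta_T$ with probability tending to one.*

*(iii) If $K=2$ and $T\ge2$, there is a $(T,TJ_p+D_{p+1})$-algorithm with error at most $e^{o(1)}\delta_{T-1}\delta_T\le e^{\kappa+o(1)}\delta_T$ for all $Q\in\mathcal Q$.*

Suppose that $\eta=e^{o(1)}$, for instance $\eta=1/\log(1/e)$. For large $d$ and suitable constants $c,C$ depending on $K$ and $T$, the theorem gives the following values.

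| Statistics per pass | Best worst-case error after $T$ passes |
|---|---|
| $J_1$ to $cd^4$ | $e^{\kappa T+o(1)}$, attained by EM |
| $Cd^4$ to $cd^6$ | $e^{\kappa(2^T-1)+o(1)}$ |
| $Cd^6$ to $cd^8$ | $e^{\kappa(3^T-1)/2+o(1)}$ |

In the first row, the optimal exponent per pass is $1/2$ for $\chi^2$ perturbations and $1$ for bounded relative perturbations. For example, take $K=2$ and $d=100$. For every $T\le222$, no method that uses one E-step and one likelihood value per pass has a better exponent than EM. For two components and $T\ge2$, parts ii and iii place the budget needed to beat $\delta_T$ at $D_{p+1}+O(Td^{2p})$, which is sharp in its leading term.

We next take $Q$ to be the empirical distribution $P_N$ of $N$ independent samples from $P$ itself. As in Ma et al., the sample size tends to infinity first. Some regularity of the statistics is now needed, because the exact sum of an arbitrary function can encode a whole finite sample in its digits.

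**Definition 2.** *An analytic class is a finite union of families $\{F(\cdot,z):z\in Z\}$, where $Z$ is a compact subset of a Euclidean space and $F$ is real analytic on a neighborhood of $\mathbb R^d\times Z$.*

The E-step statistics, the log-density, and its derivatives up to any fixed order form such a class when the parameter ranges over any compact set of nondegenerate mixtures.

**Theorem 2.** *Assume conditions 1–3, and let $e\to0$ and $N\to\infty$. Take $Q=P_N$, $\eta=N^{-1/2}$, and $\kappa=1/2$.*

*(i) The upper bounds in parts i and iii of theorem 1 hold with probability tending to one, using statistics from an analytic class.*

*(ii) Suppose that equation 3.2 holds. For each mixture in the sequence, let $\mathcal F$ be an analytic class. There are numbers $N_0(\Theta^*,\mathcal F)$ such that, if $N\ge N_0$, every sequence of $(T,M)$-algorithms with statistics in $\mathcal F$ has error above $e^\varepsilon\delta_T$ with probability tending to one, for every $\varepsilon>0$.*

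For $p=1$, the best gain per pass is thus $\sqrt{e/N}$, up to a factor $e^{o(1)}$. We do not claim that EM is optimal in this second setting; the bound is attained by a scoring-type iteration.

The lower bounds come from one small ball near a boundary between components. Perturbing the data there changes the $(p+1)$th derivative of the likelihood in $D_{p+1}-1$ independent directions. Under equation 3.2, at least one direction goes unmeasured. We show that a single unmeasured direction is enough to keep the solution uncertain at scale $\delta_k$ after pass $k$.

## 4 Lemmas

All definitions are invariant under translating and rescaling $x$, so we take $\lambda=1$ and $|m_j^*|\le\Delta$. Put $L=\log(1/e)$. The positive constants $c,C$ depend only on fixed quantities and may change from line to line. Inequalities are asserted sufficiently far along the sequence.

**Lemma 1.** *Let $\Psi_k(x)=\sup_{\theta\in V}|\nabla^k\psi(x,\theta)|$. For fixed $k\ge2$ and $1\le t<\infty$,*
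$$\|\Psi_k\|_t\le e^{1/t+o(1)},\qquad\|\nabla\psi(\cdot,0)\|_t\le C .$$
*For $\theta\in V$, we also have $\|P_\theta/P-1\|_t\le C|\theta|$ and $\nabla^2\Phi(\theta)=I+O(|\theta|)$. Finally, $cL\le\Delta^2\le CL$.*

**Lemma 2.** *After relabeling the components, there is a ball $B$ of radius $1/L$ on which, uniformly, $|x|^2\le CL$ and*
$$P(x)=e^{1+o(1)},\quad h_2=e^{o(1)},\quad h_2\le\exp(-c\sqrt L),\quad h_j\le h_2\exp(-c\sqrt L)\ \ (j\ge3).$$

Both lemmas are proved in the appendix. We use them to construct the perturbations.

**Lemma 3.** *Suppose that $r\le\exp(-L^{1/4})$. There exist a space $\mathcal S$ of symmetric $(p+1)$-linear forms on $\mathcal H$ with $\dim\mathcal S\ge D_{p+1}-1$, a number $\tau=e^{\kappa+o(1)}$, and a linear map*
$$\mathcal H\oplus\mathcal S\ni\xi=(b,A)\mapsto g_\xi=g_b+g_A$$
*into compactly supported functions of $P$-mean zero, none depending on $r$, such that*
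$$|g_b|\le C|b|,\qquad|g_A|\le|A|\,P(B)^{-1/s}1_B,\tag{4.1}$$
*and, uniformly on $V$,*
$$\int\nabla\psi\,g_\xi\,dP=b+o(|\xi|),\qquad\int\nabla^{p+1}\psi\,g_A\,dP=p!\,\tau\,(A+o(|A|)).\tag{4.2}$$

**Proof.** Let $B_j$ be the unit ball about $m_j^*$. Define $\phi_j\in\mathcal P_2$ by
$$\int_{B_j}q\,\phi_jf_j\,dx=\int q\,b_jf_j\,dx\quad\text{for all }q\in\mathcal P_2,$$
and put $g_b=\sum_jh_j\phi_j1_{B_j}$. Equivalence of norms and conditions 1 and 2 give $|g_b|\le C|b|$. Taking $q=1$ shows that $g_b$ has mean zero. On $B_j$, the posterior probabilities of the other components are at most $\exp(-cL)$ for all $\theta\in V$. Hence $\nabla\psi[u]=u_j+o(|u|)$ there, and $\int\nabla\psi\,g_b\,dP=b+o(|b|)$.

For $\phi\in\mathcal P_{2p+2}$, define a symmetric form by
$$A_\phi[u,\dots,u]=\frac1{\operatorname{vol}B}\int_B(u_2-u_1)^{p+1}\phi\,dx .$$
Every monomial in $\mathcal P_{2p+2}$ is a product of $p+1$ elements of $\mathcal P_2$. By polarization, there is a fixed finite set of $q\in\mathcal P_2$ whose $(p+1)$th powers span $\mathcal P_{2p+2}$. If $x_1$ is the center of $B$, each $q(L(x-x_1))$ equals $u_2-u_1$ for some $u\in\mathcal H$ with $|u|\le L^C$. Equivalence of norms on the unit ball therefore gives
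$$\sup_B|\phi|\le L^C|A_\phi| .\tag{4.3}$$
In particular, $\phi\mapsto A_\phi$ is injective. Set
$$\mathcal S=\Big\{A_\phi:\int_B\frac{\phi}{h_2}\,dx=0\Big\},\qquad g_{A_\phi}=\frac{p!\,\tau\,\phi\,1_B}{f_2\operatorname{vol}B}.$$
These functions have mean zero. Lemma 2 gives $|g_A|\le\tau e^{-1+o(1)}|A|$ and $P(B)=e^{1+o(1)}$. Thus equation 4.1 holds for a suitable $\tau=e^{\kappa+o(1)}$. It follows that $|\int\nabla\psi\,g_A\,dP|\le CL\,P(B)^\kappa|A|=o(|A|)$.

The derivative $\nabla^{p+1}\psi[u,\dots,u]$ is the $(p+1)$th cumulant of $u_j(x)-u_1(x)$, where the label $j$ has its posterior distribution under $P_\theta$. This cumulant is the $(p+1)$th moment plus a combination of products of at least two moments. On $B$, the variable is bounded by $CL|u|$, and the posterior probabilities are $h_j(1+O(Lr))$. Lemma 2 now gives
$$\nabla^{p+1}\psi[u,\dots,u]=h_2\big\{(u_2-u_1)^{p+1}+O(\zeta|u|^{p+1})\big\},$$
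where $\zeta$ is smaller than every power of $1/L$. Integrating against $g_A\,dP$ and using equation 4.3 completes the proof. ∎

The next lemma is the core of the lower bound. Its rank argument adapts an idea of Flanders (1962) on linear spaces of matrices of bounded rank.

**Lemma 4.** *Let $\mathcal S$ be a space of symmetric $(p+1)$-linear forms on $\mathcal H$, and let $\xi=(b,A)$ be standard gaussian in $\mathcal H\oplus\mathcal S$. Let $\hat\theta(\xi)$ maximize a smooth function $l_\xi=l_0+R_\xi$ on $V$, where $R_\xi$ is linear in $\xi$. Suppose that $\sigma,\rho>0$, $\sigma=o(r)$, and, uniformly on $V$:*

*(a) $\nabla l_0(0)=o(r)$, $\nabla^2l_0=-I+o(1)$, and $\nabla^2R_\xi=o(|\xi|)$.*

*(b) $\nabla R_\xi=\sigma(b+o(|\xi|))$ and $\nabla^{p+1}R_{(0,A)}=p!\,\rho\,(A+o(|A|))$.*

*(c) At each $\theta$, the map $\xi\mapsto(\nabla R_\xi(\theta),\dots,\nabla^pR_\xi(\theta))$ has rank at most $J$.*

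*Put $\gamma_0=\sigma$ and $\gamma_{k+1}=\rho\gamma_k^p$. Let $\tilde\theta$ be computed from $M$ linear functionals of $\xi$, chosen adaptively in $T$ rounds, possibly with randomization. If $M+(T+1)J<\dim\mathcal S$, then for every sequence $a\to0$,*
$$\Pr\{|\tilde\theta-\hat\theta(\xi)|\le a\gamma_T\}\to0 .$$

**Proof.** *Step 1: Extra information.* We give the algorithm additional functionals, defined recursively. Let $U_k$ be the common kernel of all functionals revealed through round $k$, and let $\Pi_k$ be the orthogonal projection onto it, with $\Pi_0=I$. Put
$$\xi_k=\xi-\Pi_k\xi,\qquad\theta^{(k)}=\hat\theta(\xi_k).$$
These are determined by the information $\mathcal G_k$ available after round $k$, including the seed.

In round $k+1$, we also reveal the derivatives of $R_\xi$ of orders $1,\dots,p$ at $\theta^{(k)}$. In round 1, we reveal $b$ as well. We append a round $T+1$ containing only the extra derivatives. Then
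$$\mathcal S\supset U_1\supset\dots\supset U_{T+1}\ne\{0\}.$$
Given $\mathcal G_k$, the projection $\Pi_{k+1}$ is fixed, and the next round reveals exactly $(\Pi_k-\Pi_{k+1})\xi$. Orthogonal components of a standard gaussian vector are independent. By induction, $\Pi_k\xi$ has conditional distribution $N(0,\Pi_k)$ given $\mathcal G_k$.

*Step 2: Rescaled increments.* Define
$$v_k=\frac{\theta^{(k+1)}-\theta^{(k)}}{\gamma_k}\quad(0\le k<T),\qquad v_T=\frac{\hat\theta(\xi)-\theta^{(T)}}{\gamma_T}.$$
In this step, $o(1)$ denotes convergence to zero in probability. By assumptions a and b, with probability tending to one all these maximizers are interior, and the corresponding Hessians are $-I+o(1)$. Since $\nabla R_{\Pi_{k+1}\xi}(\theta^{(k)})=0$, we obtain
$$v_k=(I+o(1))\,\nabla R_{\Pi_k\xi}(\theta^{(k)})/\gamma_k\qquad(0\le k\le T).$$
For $k\ge1$, the derivatives of $R_{\Pi_k\xi}$ of orders $1,\dots,p$ vanish at $\theta^{(k-1)}$. Taylor's formula and assumption b show, inductively, that the $v_k$ are tight and
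$$v_0=b+o(1),\qquad v_k=(\Pi_k\xi)[v_{k-1}^p]+o(1).\tag{4.4}$$
For $A\in U_{T+1}$ and $k<T$, the derivative $\nabla^pR_{(0,A)}$ vanishes at both $\theta^{(k)}$ and $\theta^{(k+1)}$. Subtracting the two values gives
$$\sup_{A\in U_{T+1},\,|A|=1}|A[v_k,\cdot,\dots,\cdot]|=o(1).\tag{4.5}$$

*Step 3: A limit.* It suffices to prove the conclusion along a further subsequence of any subsequence. Identify $\mathcal H$ with a fixed Euclidean space, and pass to a subsequence on which $(\Pi_1,\dots,\Pi_{T+1},v_0,\dots,v_{T-1})$ converges in distribution. We keep the same symbols for the limit. The limiting spaces are nested and nonzero, because the rank of a projection is continuous. Equation 4.5 holds with right side zero. Put
$$W_0=\mathcal H,\qquad W_{k+1}=\{A[v_k^p]:A\in U_{k+1}\}.$$

Let $Y_k=(\Pi_1,\dots,\Pi_{k+1},v_0,\dots,v_{k-1})$. Before the limit, $Y_k$ is $\mathcal G_k$-measurable. Given $\mathcal G_k$, the leading term of $v_k$ in equation 4.4 is centered gaussian, with a covariance $C_k$ that is a continuous function of $Y_k$. Hence, for $k<T$, the limit satisfies
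$$E[\Xi(Y_k)\exp(i\langle z,v_k\rangle)]=E[\Xi(Y_k)\exp(-\langle z,C_kz\rangle/2)]$$
for all $z$ and all bounded continuous $\Xi$. So in the limit, $v_k$ given $Y_k$ is gaussian with support $\operatorname{range}C_k=W_k$.

*Step 4: The space $W_T$ is almost surely nonzero.* For $k<T$, consider the linear maps
$$\Lambda_v:U_{k+1}\to\mathcal H,\qquad\Lambda_vA=A[v^p],\qquad v\in W_k .$$
Their rank falls below its maximum only on a proper algebraic subset of $W_k$, which is determined by $Y_k$. Almost surely, then, the rank is maximal at $v_k$, for every $k<T$.

Choose a nonzero $A^*\in U_{T+1}$ and a unit vector $w$ maximizing $|A^*[w,\dots,w]|$. Since $A^*$ is symmetric, the Lagrange condition gives $A^*[w^p]=\mu w$ with $\mu\ne0$. We claim that $w\in W_k$ for all $k\le T$.

This is clear for $k=0$. Suppose that $w\in W_k$ and $k<T$. Then $v_k+tw\in W_k$, and the limiting form of equation 4.5 gives
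$$\Lambda_{v_k+tw}A^*=t^p\mu w .$$
For $t\ne0$, the vector $w$ thus lies in the range of $\Lambda_{v_k+tw}$. By maximality, the augmented matrix $[\Lambda_{v_k+tw}\mid w]$ has rank at most $\operatorname{rank}\Lambda_{v_k}$. This inequality persists as $t\to0$. Therefore $w\in\operatorname{range}\Lambda_{v_k}=W_{k+1}$, proving the claim.

*Step 5: The error.* Return to the sequence. Both $\tilde\theta$ and $\theta^{(T)}$ are $\mathcal G_T$-measurable. Apply equation 4.4 with $k=T$, and project onto a leading eigenvector of $C_T$. For fixed $a>0$, the bound on a one-dimensional gaussian density gives
$$\Pr\{|\tilde\theta-\hat\theta(\xi)|\le a\gamma_T\}\le E\min\{1,\,2a\|C_T\|^{-1/2}\}+o(1).$$
By step 4, $C_T$ converges in distribution to an almost surely nonzero matrix. Take the limit along the subsequence, and then let $a\to0$. ∎

The last lemma transfers the argument to samples. Given $N$ independent samples from a distribution $P'$, write
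$$G_N(F)=N^{-1/2}\sum_{t=1}^N\Big(F(x^{(t)})-\int F\,dP'\Big).$$
Let $G$ be the centered gaussian process with the same covariance, realized as a random linear functional on smooth functions.

**Lemma 5.** *Fix an analytic class $\mathcal F$, an integer $m$, and a distribution $P'$ with a smooth, compactly supported density. Consider procedures that query $m$ adaptively chosen members of $\mathcal F$. The total variation distance between the laws of the answers under $G_N$ and under $G$ tends to zero as $N\to\infty$, uniformly over the procedures.*

The proof is in the appendix.

## 5 Proof of Theorems 1 and 2

**Proof of the upper bounds.** For $Q\in\mathcal Q$, Hölder's inequality and lemma 1 give, for each fixed $k\ge2$,
$$\nabla l_Q(0)=O(\eta),\qquad\sup_V\Big|\int\nabla^k\psi\,d(Q-P)\Big|\le\eta e^{\kappa+o(1)}.\tag{5.1}$$

The same estimates hold in probability for $Q=P_N$, with $\eta=N^{-1/2}$ and $\kappa=1/2$. The first follows from Chebyshev's inequality. For the second, expand $\nabla^k\psi$ to first order at zero. Chebyshev's inequality and lemma 1 bound both coefficients. The remainder is at most $Cr^2\int\Psi_{k+2}\,d(P_N+P)$, whose expectation is at most $\eta e^{1+o(1)}$. We can therefore treat both theorems together.

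By equation 5.1 and lemma 1,
$$\sup_V\Big|\int\nabla^2\psi\,dQ\Big|\le e^{o(1)}(e+\eta e^\kappa),\qquad\nabla^2l_Q=-I+o(1)\ \text{ on }V .$$
Thus $\hat\theta$ is unique and $O(\eta)$. Subtract its fixed point equation from equation 2.2. The map $\nabla\Phi$ is injective and has derivative $I+o(1)$ on $V$. So each EM step stays in $V$ and multiplies the error by at most $e^{o(1)}(e+\eta e^\kappa)$.

For the algorithm of order $p$, we correct a surrogate likelihood by a Taylor polynomial, a device used in distributed estimation (Jordan, Lee, & Yang, 2019). Start at $\theta^{(0)}=0$. Given $\theta^{(k)}$, let
$$E_k=l_Q-l_{P_{\theta^{(k)}}}=\int\psi\,d(Q-P_{\theta^{(k)}}).$$
One pass with $J_p$ statistics determines the Taylor polynomial of $E_k$ of degree $p$ at $\theta^{(k)}$, up to its constant term. Add this polynomial to $l_{P_{\theta^{(k)}}}$, and let $\theta^{(k+1)}$ maximize the sum on $V$.

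Suppose inductively that $\theta^{(k)}=O(\eta)$. Lemma 1 and Hölder's inequality, with $t$ arbitrarily close to one, give
$$\int\Psi_j\,|P_{\theta^{(k)}}-P|\,dx\le\eta e^{1+o(1)}\qquad(j\ge2).$$
Hence the derivatives of $E_k$ of each fixed order $j\ge2$ are at most $\eta e^{\kappa+o(1)}$ on $V$. The surrogate has Hessian $-I+o(1)$, and its gradient at $\hat\theta$ is a Taylor remainder. Strong concavity yields
$$|\theta^{(k+1)}-\hat\theta|\le\eta e^{\kappa+o(1)}|\theta^{(k)}-\hat\theta|^p .$$
This gives the bound $e^{o(1)}\delta_T$.

If $K=2$, using degree $p+1$ in the last pass costs $J_{p+1}-J_p=D_{p+1}$ more statistics and gains a further factor $\delta_{T-1}$. For $T\ge2$, this factor is at most $e^\kappa$. ∎

**Proof of the lower bound in theorem 1.** Replace $\eta$ by $\eta\exp(-2L^{1/4})$. This shrinks $\mathcal Q$, leaves $\hat\theta$ unchanged on the smaller class, and changes $\delta_T$ by a factor $e^{o(1)}$. Lemma 3 now applies. Put
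$$\bar g=\frac\eta4P(B)^{-1/s}(1_B-P(B)),\qquad\sigma=\frac\eta L,\qquad Q_\xi=(1+\bar g+\sigma g_\xi)P .$$
If $|\xi|\le\sqrt L$, equation 4.1 gives
$$\|\bar g+\sigma g_\xi\|_s\le\eta,\qquad\bar g+\sigma g_A\ge-\eta,\qquad\sup|\sigma g_b|\to0 .$$
Hence $Q_\xi\in\mathcal Q$ for these $\xi$.

Take $\xi$ standard gaussian. Each answer $\int F\,dQ_\xi$ is a known affine function of $\xi$. Outside the event $|\xi|\le\sqrt L$, whose probability tends to one, extend the algorithm arbitrarily within its budget. Apply lemma 4 with
$$l_0=l_{Q_0},\qquad R_\xi=\sigma\int\psi\,g_\xi\,dP,\qquad\rho=\sigma\tau,\qquad J=J_p .$$
Assumption a follows from lemma 1 and Hölder's inequality, assumption b from equation 4.2, and assumption c from equation 2.3. Equation 3.2 supplies the dimension inequality.

Since $\gamma_T=e^{o(1)}\delta_T$, the error exceeds $e^\varepsilon\delta_T$ with probability tending to one over $\xi$ and the seed. By averaging, the same holds over the seed alone for some sequence of fixed $\xi$ with $|\xi|\le\sqrt L$. ∎

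**Proof of the lower bound in theorem 2.** We may assume that $\varepsilon<1$. Require $N_0\ge e^{-4}$, so that $r\le e$, and use lemma 3 with $s=2$. Choose a smooth, compactly supported function $0\le\chi\le1$ that equals one on the supports of all $g_\xi$ and has $\int\chi\,dP\ge1/2$.

Hide each sample $x$ independently with probability $\chi(x)$, and give all the other samples to the algorithm. The number $N'$ of hidden samples is at least $N/4$ with probability tending to one. Given the visible samples, the hidden ones are independent with distribution $P'\propto\chi P$. Therefore
$$P_N=\bar Q+\frac{\sqrt{N'}}NG_{N'},\qquad\bar Q=\frac1N\Big(N'P'+\sum_{x\text{ visible}}\delta_x\Big),\qquad E\bar Q=P .$$

Let $\psi_k$ be the Taylor polynomial of $\psi$ of degree $k$ at $\theta=0$. Since $\eta=r^2$ and $e\ge r$, we can fix $k\ge p+1$ such that $r^k=o(e\delta_T)$. For a functional $H$, define
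$$l^H=l_{\bar Q}+\frac{\sqrt{N'}}NH(\psi_k).$$
By lemma 1, the gradient and Hessian of $l_{P_N}-l^{G_{N'}}$ are $O(r^k)$ and $O(r^{k-1})$ on $V$, in probability. Thus $l^{G_{N'}}$ satisfies the estimates required of $l_0$ in assumption a, in probability. Its maximizer is within $o(e\delta_T)$ of $\hat\theta$, so it suffices to bound the error in locating this maximizer.

The function $l^H$ is determined by the values of $H$ on finitely many analytic functions, namely the coefficients of $\psi_k$. Add these to $\mathcal F$, and query them after the algorithm has stopped. By lemma 5, we can choose $N_0$ so that replacing $G_{N'}$ by $G$ changes the conditional law of all the answers by at most $e$ whenever $N'\ge N_0/4$. We may therefore work with $G$ and $l^G$.

The function $g_\xi$ has mean zero, is supported where $\chi=1$, and satisfies $\|g_\xi\|_2\le C|\xi|$. Hence
$$\Big|\int Fg_\xi\,dP\Big|^2\le C|\xi|^2\operatorname{Var}_{P'}F .$$
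For standard gaussian $\xi$ and a small constant $c$, the covariance of $F\mapsto c\int Fg_\xi\,dP$ is thus dominated by that of $G$. We can write
$$G(F)=c\int Fg_\xi\,dP+G'(F),$$
with $G'$ gaussian and independent of $\xi$.

Condition on $G'$ and on the visible samples. The answers become known affine functions of $\xi$, and $l^G=l_0+R_\xi$, where
$$R_\xi=\sigma\int\psi_k\,g_\xi\,dP,\qquad\sigma=c\sqrt{N'}/N\asymp\eta .$$
Replacing $\psi$ by $\psi_k$ changes the derivatives of $\int\psi g_\xi\,dP$ of order at most $p+1$ by at most
$$Cr\|\Psi_{k+1}\|_2|\xi|=o(\tau|\xi|).$$
So $R_\xi$ satisfies the assumptions of lemma 4 with $\rho=\sigma\tau$ and $J=J_p$. Also, $l_0=l^G-R_\xi$ satisfies assumption a outside a set of conditioning values whose probability tends to zero.

Lemma 4 holds for every sequence of instances satisfying its assumptions, so it holds uniformly over the remaining conditioning values. Again $\gamma_T=e^{o(1)}\delta_T$, and the theorem follows. ∎

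## 6 Conclusions

For a fixed number of passes and a budget below the size of the two-component Hessian, the exponent $1/2$ of Ma et al. (2000) is the best possible in two settings. One is a slowly shrinking $\chi^2$ neighborhood of the mixture, where EM attains it. The other is a large sample from the mixture, read through analytic statistics. Each higher order of convergence requires a further factor of order $d^2$ in the number of statistics.

These results concern exponents, and they leave room for acceleration by constant or logarithmic factors. They do not cover incremental methods that access individual samples, or quasi-Newton methods run long enough to exceed the budget. For $K>2$, we have not determined the leading constant of the threshold.

## Appendix

**Proof of Lemma 1.** For $i\ne j$, conditions 1–3 give
$$c\exp(-C\Delta^2)\le\int\frac{f_if_j}P\,dx\le\int\sqrt{f_if_j}\,dx\le C\exp(-c\Delta^2).$$
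The first inequality follows by integrating over the unit ball and using $P\le C$. Hence $\Delta^2\asymp L$.

Let $\omega=1-\max_jh_j$. Since $\omega\le\sum_jh_j(1-h_j)\le2\omega$,
$$e/2\le\int\omega\,dP\le Ke .\tag{A.1}$$
For $u\in\mathcal H$ we have $|u_j(x)|\le\Gamma(x)|u|$, where $\Gamma(x)=C(L+|x|^2)$. Under $P_\theta$ with $\theta\in V$, the posterior probability that the label differs from a given maximizer of $h_j(x)$ is at most $\omega\exp(2r\Gamma)$. The derivatives of $\psi$ of order $k\ge2$ are posterior cumulants, which are unchanged by subtracting the value at that label. Therefore
$$\Psi_k\le C\Gamma^k\min\{1,\omega\exp(2r\Gamma)\}.$$
For a large constant $C_0$, the gaussian tail bound gives $\int_{|x|^2>C_0L}\Gamma^{kt}\,dP\le e^2$. On the remaining region, $\Psi_k\le e^{o(1)}\omega$. Since $\omega^t\le\omega$, equation A.1 proves the bound on $\Psi_k$.

For any functions $F_j$, Jensen's inequality gives
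$$\Big\|\sum_jh_jF_j\Big\|_t^t\le\sum_j\int|F_j|^tf_j\,dx .$$
Apply this with $F_j=u_j$ and with $F_j=\exp(\theta_j-\Phi(\theta))-1$. After each component is standardized, these are standard gaussian integrals involving quadratics with coefficients $O(|u|)$ and $O(|\theta|)$. This proves the other two norm bounds. The same standardization bounds $\nabla^3\Phi$ on a fixed neighborhood of zero, and $\nabla^2\Phi(0)=I$ by the choice of norm. ∎

**Proof of Lemma 2.** Let $f_{(2)}(x)$ be the second largest of the $f_j(x)$, so that $f_{(2)}\le\omega P\le Kf_{(2)}$. By equation A.1 and the tail bound, there are an index $j$ and a point $x'$ with $|x'|^2\le C_0L$ such that $f_j(x')=f_{(2)}(x')\ge e^{1+o(1)}$.

Along the segment from $x'$ to $m_j^*$, the function $f_j$ increases, and at the end it is strictly the largest component. At some point $x_0$ of the segment, the two largest components are therefore equal and at least $e^{1+o(1)}$.

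Each $\log f_i$ is $C\sqrt L$-Lipschitz in this region. So on the ball of radius $2L^{1/4}$ about $x_0$, both $P$ and $f_{(2)}$ equal $e^{o(1)}P(x_0)$. The upper bound in equation A.1 forces $P(x_0)\le e^{1+o(1)}$. Thus both equal $e^{1+o(1)}$ throughout that ball.

For $i\ne k$, the quadratic $\log(f_i/f_k)$ is at least $cL$ at $m_i^*$, which is within $C\sqrt L$ of $x_0$. Dilating a ball by a factor $R\ge1$ multiplies the supremum norm of a quadratic by at most $CR^2$. Each of these quadratics therefore has supremum norm at least $c\sqrt L$ on $|x-x_0|\le L^{1/4}$.

By compactness, the supremum norm of a product of a fixed number of quadratics on a ball is at least a constant times the product of their supremum norms. Hence there is one point $x_1$ in this ball at which every $|\log(f_i/f_k)|$ is at least $c\sqrt L$. Let $B$ be the ball of radius $1/L$ about $x_1$, and label the components in decreasing order of $f_i(x_1)$. ∎

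**Proof of Lemma 5.** Here the constants may depend on $\mathcal F$, $m$, and $P'$. Add the first $m$ powers of one coordinate to $\mathcal F$. Let $\mathcal N$ consist of the linear combinations of $1$ and $m$ members of $\mathcal F$ that have $P'$-mean zero and variance one. Let $\Omega$ be a closed ball whose interior contains the support of $P'$.

*Step 1: Compactness.* This step is a form of the Bernstein inequality for analytic families (cf. Fefferman & Narasimhan, 1995). Up to scalar multiples, the combinations above lie in finitely many analytic families $F(x,z)$ with $z$ in a compact set. Near any $(x_0,z_0)$ with $x_0\in\Omega$, write
$$F(x,z)=\sum_{\mathbf i}F_{\mathbf i}(z)(x-x_0)^{\mathbf i}.$$
Cauchy's estimates give $|F_{\mathbf i}|\le C^{1+|\mathbf i|}$ on a fixed complex neighborhood of $z_0$. The ring of holomorphic germs is Noetherian, so for some $k$ the $F_{\mathbf i}$ with $|\mathbf i|\le k$ generate the ideal of all the coefficients.

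We use division with bounds (Gunning & Rossi, 1965, chap. II, sec. D): on a suitable arbitrarily small polydisc, each holomorphic function whose germ lies in the ideal is a combination of the generators, with coefficients bounded by a fixed multiple of its supremum norm. It gives
$$|F_{\mathbf i}(z)|\le C^{1+|\mathbf i|}\max_{|\mathbf j|\le k}|F_{\mathbf j}(z)|$$
near $z_0$. A finite covering then yields a single $k$ and $C$ such that
$$\sup_\Omega|\partial^{\mathbf i}F|\le C^{1+|\mathbf i|}\,\mathbf i!\,\|F\|_{C^k(\Omega)}\quad\text{for all }\mathbf i .$$
The functions $F/\|F\|_{C^k(\Omega)}$ are thus relatively compact in $C^\infty(\Omega)$, and their limit points are nonzero and analytic. In particular, $\|F\|_{C^k(\Omega)}\le C\|F\|_{L^2(P')}$. So the closure of $\mathcal N$ in $C^\infty(\Omega)$ is compact and consists of nonconstant analytic functions.

*Step 2: A uniform local limit theorem.* Van der Corput's estimate states that if a derivative of $F$ of order $j\ge1$ is bounded away from zero on a ball supporting a smooth function $\phi$, then $\int\exp(itF)\phi\,dx=O(|t|^{-1/j})$. The estimate is uniform when the lower bound is fixed and the $C^{j+1}$ norm of $F$ is bounded (Stein, 1993, chap. VIII, sec. 2.2).

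A nonconstant analytic function has a nonzero derivative of positive order at every point. Compactness and a partition of unity therefore give a $c_0>0$ such that, for every smooth $\phi$,
$$\sup_{F\in\mathcal N}\Big|\int\exp(itF)\,\phi\,dP'\Big|\le C_\phi|t|^{-c_0}.\tag{A.2}$$

Let $\mathbf F$ be an orthonormal system of at most $m$ functions whose unit combinations lie in $\mathcal N$. Uniformly in $\mathbf F$, its characteristic function is $1-|t|^2/2+O(|t|^3)$ near zero, has modulus bounded away from one on each compact annulus, and is $O(|t|^{-c_0})$ at infinity. The middle assertion follows from step 1. By Fourier inversion and dominated convergence, $G_N(\mathbf F)$ has, for large $N$, a continuous density $\varrho_{\mathbf F}$. This density converges to the standard gaussian density, uniformly in its argument and in $\mathbf F$.

*Step 3: Adaptivity.* Fix the seed. Center and orthonormalize the queries successively, replacing a dependent query by a power of the coordinate that is not yet in the span. The original answers are functions of the new answers $a=(a_1,\dots,a_m)$. In the resulting system $\mathbf F(a)$, the $k$th function depends only on $a_1,\dots,a_{k-1}$. Under $G$, the vector $a$ is standard gaussian. We show that under $G_N$ it has density $\varrho_{\mathbf F(a)}(a)$.

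For a fixed system $\mathbf F$ and a polynomial $\Xi$ on $\Omega^N$, independence and equation A.2 give
$$E[\Xi\exp(i\langle t,G_N(\mathbf F)\rangle)]=O(|t|^{-c_0N}).$$
If $c_0N>m$, the measure $E[\Xi;\,G_N(\mathbf F)\in da]$ consequently has a continuous density, bounded in absolute value by $\varrho_{\mathbf F}(a)\sup|\Xi|$. By the Weierstrass and Riesz theorems, this density equals $\int\Xi\,d\mu_{\mathbf F,a}$ for a weakly continuous family of positive measures of mass $\varrho_{\mathbf F}(a)$. The Fourier formula also shows that the family is jointly measurable in $\mathbf F$ and $a$.

Two properties hold almost everywhere, and hence everywhere by continuity. The measure $\mu_{\mathbf F,a}$ is carried by $\{G_N(\mathbf F)=a\}$. Integrating out the last coordinate of $a$ gives the corresponding measure for the system with its last function removed.

Integrating out $a_m,\dots,a_1$ in turn now shows that $\int\mu_{\mathbf F(a),a}\,da$ is the law of the sample. Every sample in the support of $\mu_{\mathbf F(a),a}$ produces the answers $a$. The answers therefore have density $\varrho_{\mathbf F(a)}(a)$. Step 2 and Scheffé's lemma complete the proof. ∎

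## References

Balakrishnan, S., Wainwright, M. J., & Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics, 45*, 77–120.

Braverman, M., Hazan, E., Simchowitz, M., & Woodworth, B. (2020). The gradient complexity of linear regression. In *Conference on Learning Theory*. arXiv:1911.02212.

Dempster, A. P., Laird, N. M., & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Statist. Soc. B, 39*, 1–38.

Dereziński, M., Epperly, E. N., & Meyer, R. A. (2026). *The matrix-vector complexity of Ax = b*. arXiv:2602.04842.

Fefferman, C., & Narasimhan, R. (1995). Bernstein's inequality and the resolution of spaces of analytic functions. *Duke Math. J., 81*, 77–98.

Flanders, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc., 37*, 10–16.

Gunning, R. C., & Rossi, H. (1965). *Analytic functions of several complex variables*. Englewood Cliffs, NJ: Prentice Hall.

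Jamshidian, M., & Jennrich, R. I. (1997). Acceleration of the EM algorithm by using quasi-Newton methods. *J. R. Statist. Soc. B, 59*, 569–587.

Jordan, M. I., Lee, J. D., & Yang, Y. (2019). Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc., 114*, 668–681.

Kacham, P., & Woodruff, D. P. (2023). *Lower bounds on adaptive sensing for matrix recovery*. arXiv:2311.17281.

Kwon, J., & Caramanis, C. (2020). The EM algorithm gives sample-optimality for learning mixtures of well-separated gaussians. In *Conference on Learning Theory*. arXiv:2002.00329.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *J. R. Statist. Soc. B, 44*, 226–233.

Ma, J., & Xu, L. (2005). Asymptotic convergence properties of the EM algorithm with respect to the overlap in the mixture. *Neurocomputing, 68*, 105–129.

Ma, J., Xu, L., & Jordan, M. I. (2000). Asymptotic convergence rate of the EM algorithm for gaussian mixtures. *Neural Computation, 12*, 2881–2907.

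Nemirovski, A. S., & Yudin, D. B. (1983). *Problem complexity and method efficiency in optimization*. New York: Wiley.

Stein, E. M. (1993). *Harmonic analysis*. Princeton, NJ: Princeton University Press.

Traub, J. F., & Woźniakowski, H. (1980). *A general theory of optimal algorithms*. New York: Academic Press.

Varadhan, R., & Roland, C. (2008). Simple and globally convergent methods for accelerating the convergence of any EM algorithm. *Scand. J. Statist., 35*, 335–353.

Xu, L., & Jordan, M. I. (1996). On convergence properties of the EM algorithm for gaussian mixtures. *Neural Computation, 8*, 129–151.

Yang, Y., & Ma, J. (2011). Asymptotic convergence properties of the EM algorithm for mixture of experts. *Neural Computation, 23*, 2140–2168.
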